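# The Limit Law of Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### Planar Edges as Strings Pinned by the Data

**Abstract**

In one dimension, the least-squares estimate of a jump location converges to the minimizer of a compound Poisson process. We derive the counterpart for a jump curve in the plane, estimated by the Mumford–Shah functional or by its convex relaxation, Free Discontinuity Regression (FDR). The limit is the unique ground state of an elastic string in a marked Poisson field. For the Mumford–Shah minimizer, convergence holds at every point of the curve, at rate $n^{2/3}$ for fixed penalties, and it validates subsampling. For FDR it holds outside a set of points of vanishing length, if the fidelity weight diverges (arbitrarily slowly) or the surface is piecewise constant. It then yields the exact constant of the misclassified area. We study the continuum estimators on a torus, with i.i.d. bounded outcomes, overlapping noise and nonvanishing jumps along disjoint closed $C^2$ curves. The penalties and the presmoothing bandwidth lie in specified ranges.

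**Keywords:** calibration, change curve, free discontinuity problem, Mumford–Shah functional, Poisson limit, subsampling.

**JEL Codes:** C14, C21

## 1 Introduction

When the border of a treated region has to be learned from data, a researcher needs to know how far the estimated border lies from the true one. With one regressor the answer is classical. The error is of order $1/n$, and its limit is the minimizer of a two-sided compound Poisson process (Chan, 1993). With two regressors the border is a curve, and a length penalty ties the errors at different points of that curve together.

Gunsilius and Van Dijcke (2024) estimate such curves by Free Discontinuity Regression, a statistical version of the convexified Mumford–Shah (MS) functional (Alberti et al., 2003; Pock et al., 2009). Their theory concerns identification and consistency. Their subsampling procedure presupposes a nondegenerate limit distribution, whose existence they leave open.

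This article finds the limit distribution of the estimated jump curve. Let $\lambda$ be the fidelity weight. Magnify the picture by $n^{1/3}\lambda^{1/6}$ along the true curve and by $n^{2/3}\lambda^{-1/6}$ across it. The observations become a marked Poisson process, and the estimated curve becomes the locally minimal path for

$$\int\Big(\frac\alpha2h'(s)^2+\beta h(s)\Big)ds+\sum_{\text{points between }0\text{ and }h}(\text{change in squared residual}).$$

We prove three results, under the assumptions of Section 2.

1. This problem has exactly one solution of subquadratic growth. It is stationary and consists of parabolic arcs joining data points (Theorem 1).
2. Suppose that $\lambda\to\infty$, or that the surface is piecewise constant. Then every solution of the convex problem converges to this limit at most points of the curve, and the rescaled misclassified area converges to a constant (Theorem 2).
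3. The MS minimizer converges to the limit at every point, also for fixed $\lambda$ and piecewise Lipschitz surfaces (Theorem 3). The error then has order $n^{-2/3}$, the order of the minimax risk for $C^2$ edges (Korostelev and Tsybakov, 1993).

The main obstacle is that the convex problem need not be solved by a function. Its minimum can lie strictly below the MS minimum (Carioni and Patrini, 2026). We therefore construct a family of approximate calibrations that bounds the energy of any relaxed solution by an average of one-dimensional string energies. Uniqueness of the limiting string then forces that average to concentrate. The construction builds on the calibrations of Alberti et al. (2003) and Morini (2002) for noiseless data.

For MS-type estimators, the closest statistical work gives rates in one dimension (Boysen et al., 2009) and consistency on random graphs (Caroccia et al., 2020). Henneuse (2024) gives rates for a histogram detector under weaker geometric assumptions. Limit laws are known for linear boundaries (Yu and Fan, 2021), kernel contrasts on a grid (Bengs et al., 2019), local estimators with shrinking jumps (Lee and Wang, 2023) and noiseless convex frontiers (Gijbels et al., 1999). None of these involves a random variational problem on the whole line. Our limit is related to Poisson action minimizers (Bakhtin et al., 2014) and to minimal surfaces in random environments (Dembin et al., 2024). Its uniqueness proof uses local modification, an idea from first-passage percolation (Licea and Newman, 1996).

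## 2 Free Discontinuity Regression

### 2.1 Regression framework

We observe i.i.d. pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0. \tag{1}$$

The regressors lie in $\mathcal X=\mathbb R^2/\mathbb Z^2$, so that there is no outer boundary, and $Y_i\in[0,1]$.

**Assumption 1.** *The density $f_X$ is positive and Lipschitz. The jump set $S_f$ is a nonempty finite union of disjoint simple closed $C^2$ curves. Off $S_f$, the function $f$ has a bounded weak gradient. Its traces satisfy $f^+-f^-\ge\Delta>0$ on $S_f$.*

Near $S_f$ we use normal coordinates $(s,y)$, where $s$ is arc length and $y$ is signed distance, positive on the side of $f^+$. The curvature $\kappa$ is signed so that the area element is $(1+\kappa y)\,ds\,dy$.

**Assumption 2.** *The law of $Y$ given $X$ extends weakly continuously to $S_f$ from each side, with limits $Q_x^\pm$. For each $x\in S_f$, either $Q_x^+([0,f^-(x)])>0$ or $Q_x^-([f^+(x),1])>0$.*

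The second part says that one outcome need not reveal the side it came from. It holds for binary outcomes with $0<f^\pm<1$.

### 2.2 The Mumford–Shah estimator and its convexification

Let $K$ be a smooth probability density supported in the unit disc, and let $K_\eta=\eta^{-2}K(\cdot/\eta)$. Put

$$\hat f_X=\frac1n\sum_iK_\eta(\cdot-X_i),\qquad \hat f=\frac{1}{n\hat f_X}\sum_iY_iK_\eta(\cdot-X_i),$$

with $0/0=0$. The *MS estimator* $\tilde u_n$ is any minimizer over $SBV(\mathcal X;[0,1])$ of

$$MS(u)=\lambda\int(u-\hat f)^2\hat f_X\,dx+\int|\nabla u|^2dx+\nu\mathcal H^1(S_u). \tag{2}$$

For the relaxation, let $\mathcal C$ consist of all $v\in BV_{loc}(\mathcal X\times\mathbb R;[0,1])$ with $v=1$ for $t<0$ and $v=0$ for $t>1$. Define

$$E(v)=\sup_\varphi\int_{\mathcal X\times[0,1]}\varphi\cdot Dv, \tag{3}$$

where $\varphi=(\varphi^x,\varphi^t)$ ranges over continuous fields satisfying

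$$\varphi^t\ge\tfrac14|\varphi^x|^2-\lambda\hat f_X(t-\hat f)^2,\qquad\Big|\int_{t_1}^{t_2}\varphi^x\,dt\Big|\le\nu\quad\text{for all }t_1,t_2.$$

One has $E(\mathbb 1_{\{t<u\}})\le MS(u)$ (Alberti et al., 2003). If $E(v)<\infty$, then $-D_tv=\mu_x(dt)\,dx$ for probability measures $\mu_x$, because $\varphi^t$ can be increased freely. The *FDR estimator* $\hat u_n(x)$ is the median of $\mu_x$ for a minimizer of $E$, that is, its $0.5$-level.

This version differs from that of Gunsilius and Van Dijcke (2024) in three ways. It is not discretized, and it uses a smooth kernel in place of grid cells. Also, its gradient term is unweighted, since $\hat f_X$ will vanish on most of $\mathcal X$.

The scales along and across the curve are

$$a_n=n^{-1/3}\lambda^{-1/6},\qquad\delta_n=n^{-2/3}\lambda^{1/6}.$$

**Assumption 3.** *We have $\nu=\alpha\sqrt\lambda$ for a fixed $\alpha\in(0,\alpha_0]$. The weight $\lambda\in[\lambda_0,n^{1/3}]$ is either constant or tends to infinity. The bandwidth satisfies $(n/\lambda)^{-1/12}\le\eta/\delta_n\to0$.*

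The constant $\alpha_0$ depends on the law of $(X,Y)$, and $\lambda_0$ depends also on $\alpha$. Both are fixed in the proofs. For constant $\lambda$, one may take $\eta=n^{-7/10}$.

## 3 Statistical Properties

All proofs are in Appendix B. Minimizers are understood to be measurably selected.

### 3.1 The Limiting Curve

Fix $\alpha,p>0$, a drift $\beta\in\mathbb R$, and two laws of a bounded mark $\xi$, with means $m^+$ and $m^-$. Let $\Pi=\{(s_i,y_i,\xi_i)\}$ be a Poisson process of intensity $p$ in $\mathbb R^2$. Its marks are independent and follow the first law if $y_i>0$ and the second if $y_i<0$. For a bounded interval $I$, set

$$\mathcal G_I(h)=\int_I\Big(\frac\alpha2h'^2+\beta h\Big)ds+\sum_{s_i\in I}\phi_i(h(s_i)). \tag{4}$$

Here $\phi_i(h)=\operatorname{sgn}(y_i)\xi_i$ if $h/y_i>1$, and $\phi_i(h)=0$ if $h/y_i<1$. At $h=y_i$ it takes the smaller of these two values.

A function $h\in H^1_{loc}(\mathbb R)$ is *locally minimal* if it minimizes each $\mathcal G_I$ given its values at the endpoints of $I$. It is a *ground state* if, in addition, $h(s)=o(s^2)$ as $|s|\to\infty$.

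**Theorem 1.** *Suppose that $\beta+pm^+>0>\beta+pm^-$, and that under at least one of the two laws $\xi$ takes both signs with positive probability. Then almost surely there is exactly one ground state $H$. It is stationary. Its graph consists of arcs with $\alpha H''=\beta$ that join points of $\Pi$. The law of $H(0)$ is absolutely continuous, and $\mathbb P(|H(0)|>t)\le Ce^{-ct^{3/2}}$.*

To attach a ground state $H_x$ to $x\in S_f$, take

$$p=f_X(x),\qquad\xi=(Y-u^-)^2-(Y-u^+)^2,\qquad Y\sim Q_x^\pm .$$

If $\lambda\to\infty$, put $u^\pm=f^\pm(x)$ and $\beta=0$. If $\lambda$ is constant, let $u^\pm$ be the traces at $x$ of the solution of

$$-\Delta u+\lambda f_X(u-f)=0\ \text{ off }S_f,\qquad\partial_yu=0\ \text{ on both sides of }S_f, \tag{5}$$

and put $\beta=(\nu\kappa+|\nabla u^-|^2-|\nabla u^+|^2)/\lambda$. For large $\lambda_0$, the hypotheses of Theorem 1 follow from Assumption 2 and estimate (6) below.

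When $\beta=0$ the limit is a random polygon. By scaling, $\delta_nH_x(0)$ then has the law of

$$\Big(\frac{\lambda}{\nu n^2f_X(x)^2}\Big)^{1/3}H^*(0),$$

where $H^*$ is the ground state for $\alpha=p=1$. The law of $H^*$ depends only on $Q_x^\pm$, and not on the kernel, the bandwidth or the curvature.

### 3.2 Convergence of the Convex Estimator

For $x\in S_f$, define the magnified estimator in normal coordinates, and its limit, by

$$\hat u_{n,x}(s,y)=\hat u_n(x+a_ns,\delta_ny),\qquad U_x(s,y)=f^-(x)+(f^+(x)-f^-(x))\mathbb 1\{y>H_x(s)\}.$$

Let $d_{BL}$ be the bounded Lipschitz distance between laws on $L^1_{loc}(\mathbb R^2)$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\lambda\to\infty$ or that $f$ is piecewise constant. Let $v_n\in\mathcal C$ satisfy $E(v_n)\le\min MS+o_P(\lambda\delta_n)$, and let $\hat u_n$ be its $0.5$-level. Then:*

*(i)* $\displaystyle\int_{S_f}d_{BL}\big(\operatorname{Law}(\hat u_{n,x}),\operatorname{Law}(U_x)\big)\,d\mathcal H^1(x)\to0.$

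*(ii) For each $t_0\in(0,\Delta)$, in probability,*
$$\delta_n^{-1}\,\mathcal L^2\{|\hat u_n-f|>t_0\}\to\int_{S_f}\mathbb E|H_x(0)|\,d\mathcal H^1(x)\in(0,\infty).$$

*(iii)* $\displaystyle\int_{\mathcal X}\operatorname{Var}(\mu_x)\,dx=o_P(\delta_n).$

The energy condition holds for every minimizer of (3), and it allows for optimization error. Part (iii) says that any failure of the relaxed solution to be an indicator function is negligible relative to the statistical error.

### 3.3 Convergence at Every Point

**Theorem 3.** *Let Assumptions 1–3 hold and fix $x\in S_f$. With probability tending to one, in a neighborhood of $x$ of size $c/\sqrt\lambda$, the closure of $S_{\tilde u_n}$ is a $C^1$ graph $y=\tilde h_n(s)$. In the topology of locally uniform convergence,*

$$\delta_n^{-1}\tilde h_n(x+a_n\,\cdot)\ \Rightarrow\ H_x .$$

### 3.4 Uncertainty Quantification

Take a fixed line segment that meets $S_f$ exactly once, transversally and at an interior point. Let $x_*$ be the position of the crossing on the segment. Let $\tilde x_n$ be the position of any point where the segment meets $\overline{S_{\tilde u_n}}$, chosen arbitrarily if there is none.

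**Corollary 1.** *Let Assumptions 1–3 hold with $\lambda$ constant and $\eta=n^{-7/10}$. Then $n^{2/3}(\tilde x_n-x_*)$ has an absolutely continuous limit law. Subsampling intervals for $x_*$ based on this rate have asymptotically exact coverage, for subsamples of size $b\to\infty$ with $b/n\to0$ and bandwidth $b^{-7/10}$.*

## 4 Conclusion

The compound Poisson law of change-point analysis has a planar counterpart, in which the length penalty supplies tension and individual observations pin the curve. The same law governs the MS estimator and, under the conditions of Theorem 2, its convex relaxation.

For the convex estimator we do not prove convergence at each prescribed point, nor for fixed $\lambda$ with a sloped surface. Corollary 1 therefore concerns the MS estimator only. Junctions, grid discretization, higher dimensions and the limit law of the jump sizes are not treated.

## A Notation and Definitions

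Constants $c,C$, and those implicit in $\lesssim$, may depend on the model, the kernel and $\alpha$. The constant $C_0$ does not depend on $\alpha$. Throughout, $n$ is large.

**Dilated units.** Dilate $\mathcal X$ by $\sqrt\lambda$. Write $\Gamma$ for the dilated jump set, and $p$ for $f_X$ as a function of the new variable. Keep the symbols $f,X_i,\eta,\kappa,s,y$ for the dilated objects. Put

$$N=n/\lambda,\qquad\ell=N^{-1/3},\qquad w=\frac1N\sum_iK_\eta(\cdot-X_i),\qquad q=\frac1N\sum_iY_iK_\eta(\cdot-X_i).$$

Then $N^{-3/4}\le\eta=o(\ell^2)$. After subtracting the same constant from $MS$ and $E$, the jump penalty is $\alpha$ and the fidelity integrand is

$$\rho(x,t)=w(x)t^2-2q(x)t .$$

For large $\lambda_0$, normal coordinates cover the *collar* $\{|y|<1\}$, and $|\kappa|\lesssim\lambda^{-1/2}$. Put $z=\nabla y$ and $J=1+\kappa y$. The relevant energy scale is $e_n=\ell^2\mathcal H^1(\Gamma)\asymp\lambda\delta_n$. Since $\lambda\le n^{1/3}$, it is polynomially small in $n$, and $\lambda\log n/N=o(e_n)$.

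From now on, $u$ is the dilated solution of (5), and $g=\|\nabla f\|_\infty\lesssim\lambda^{-1/2}$ is computed in dilated units off $\Gamma$. On each side of $\Gamma$,

$$\|u-f\|_\infty+\|\nabla u\|_{C^{0,1/2}}\lesssim g,\qquad\text{hence}\qquad|z\cdot\nabla u|\lesssim g|y|^{1/2}. \tag{6}$$

To see this, test the equation with $(u-f)e^{-c|x-x_0|}$. This bounds the $H^1$ norm of $u-f$ by $Cg$ on each side of each unit ball. The local $W^{2,4}$ estimate for the Neumann problem then gives (6).

Extend the restriction of $u$ to $\{\pm y>0\}$ across $\Gamma$, constant in $y$. This defines Lipschitz functions $u^\pm$ on the collar. At each point $u$ is one of them, and $u^o$ denotes the other. Put

$$F=\rho(\cdot,u^-)-\rho(\cdot,u^+),\qquad r=1/\log n,\qquad\epsilon=(g+r)^{1/2}.$$

The number $\epsilon$ is small when $\lambda_0$ is large, and $\epsilon\to0$ under the hypotheses of Theorem 2. The *strip* is $\{|y|<2r\}$. Let $\vartheta(y)$ equal $1$ for $|y|\le r$, equal $0$ outside the strip, and be linear in between.

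**String units.** Divide $s$ by $\ell$ and $y$ by $\ell^2$, and multiply energies by $N$. These are the units of Section 3. In them, $\Gamma$ has length $n_*=Ne_n$. For $h\in BV(\Gamma)$, define

$$\mathcal G(h)=\int A(h')\,ds+\int\!\!\int_0^{h(s)}\tilde F\,dy\,ds,\qquad T(h)=\int\big(A(h')+|h|\big)ds, \tag{7}$$

where

$$A(h')=\alpha\ell^{-2}\big(\sqrt{1+\ell^2h'^2}-1\big),\qquad\tilde F=J\big(\vartheta F+c_1(1-\vartheta)\operatorname{sgn}y\big)+\alpha\kappa .$$

The singular part of $Dh$ is charged $\alpha/\ell$ times its mass. The small constant $c_1$ is fixed in Section B.3. A subscript $I$ restricts the integrals to $I$.

The proof of Theorem 3 uses a *variant* of (7), which differs in three ways:

- $\vartheta\equiv1$;
- $\tilde F$ is changed by a possibly random term bounded by $c_2(1+w)$, for a small constant $c_2$;
- $A$ is multiplied by a factor in $[1/2,2]$ that tends to $1$ uniformly at bounded heights.

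For the limit functional (4), we use the same notation with $A(h')=\alpha h'^2/2$.

## B Proofs

### B.1 Three lemmas on strings

Lemmas 1 and 2 apply to (4), to (7) and to its variant. A *block* is an interval of length between $1$ and $2$.

**Lemma 1.** *For each block $I$ and level $M\ge0$, there is $\Xi_I^M\ge0$ with $\mathbb E\exp(\Xi_I^M/C)\le2$ such that, for all functions $k\ge0$,*

$$c\,T_I(k)-\Xi_I^M\le\mathcal G_I(M+k)-\mathcal G_I(M)\le C\,T_I(k)+\Xi_I^M. \tag{8}$$

*The same holds with $-M-k$ and $-M$. For (4), $\Xi_I^M$ depends only on the points with $s_i\in I$ and $|y_i|\ge M$. Moreover, $\sup_I|h|\lesssim1+T_I(h)$.*

*Proof.* Consider the rectangles $I\times[M,M+j]$, $j\in\mathbb N$. The integrals of $\tilde F$ and $w$ over such a rectangle are sums of independent bounded contributions, with variance $O(j)$. For (4), use instead the drift plus the sum of the marks, and the number of points.

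The first quantity has mean at least $cj-C$, and the second has mean $O(1)$ per unit of height. For (4) this is the hypothesis of Theorem 1. For (7) it follows from (6) and $f^+-f^-\ge\Delta$.

For a small $c'>0$, let $\Xi$ be the positive part of the supremum over $j$ of the two absolute deviations minus $c'j$. Bernstein's inequality and a union bound show that $\Xi$ has an exponential tail.

Split the region between $M$ and $M+k$ at height $M+\lfloor\inf_Ik\rfloor$, and bound the upper part by the mass of $1+w$. The potential part of the difference in (8) then lies between

$$c\int_Ik-C\operatorname{osc}_Ik-C(1+\Xi)\qquad\text{and}\qquad C\sup_Ik+C(1+\Xi).$$

A perturbation of size $c_2(1+w)$ changes only the constants.

Finally, for each $c''>0$ and large $n$, we have $|h'|\le c''A(h')+C(c'')$. This absorbs the oscillation and gives the last assertion. Enlarging $\Xi$ yields (8). Negative heights are symmetric. ∎

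Fix a small $\varepsilon_0>0$. Let $R_0\ge1/\varepsilon_0$ be the least dyadic number such that

$$\sum_{|j|\le2R}\Xi^3_{[j,j+1]}\le\varepsilon_0^2R^3\qquad\text{for all dyadic }R\ge R_0.$$

For finite $n$, only $R\le1/\ell$ is considered. Markov's inequality gives $\mathbb P(R_0>R)\lesssim R^{-2}$. For (4) the summands are independent, so $\mathbb P(R_0>R)\le Ce^{-cR^3}$.

**Lemma 2.** *Let $R_1\ge R_0$ be dyadic. Let $h$ be minimal on $[a,b]$, where $-a$ and $b$ are integers in $[R_1,2R_1]$. Suppose that $|h(a)|,|h(b)|\le3+\varepsilon_0R_1^2$. For finite $n$, suppose also that $\ell|h'|\le1$ and $\ell R_1\le1$. Then $|h|\le3+R_0^2$ on $[-1,1]$.*

*Proof.* By symmetry, it suffices to bound $h$ from above. Suppose that the upper bounds at the endpoints hold at scale $R$. Let $\bar h$ equal $3+\varepsilon_0R^2$ at both endpoints, descend linearly to $3$ over a length $\sqrt{\varepsilon_0}R$, and equal $3$ in between.

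We have $\mathcal G(h\wedge\bar h)+\mathcal G(h\vee\bar h)=\mathcal G(h)+\mathcal G(\bar h)$, and $h\wedge\bar h$ competes with $h$. Hence $\mathcal G(h\vee\bar h)\le\mathcal G(\bar h)$. Apply (8) with $M=3$ to both sides. For $k=h\vee\bar h-3$, this gives

$$T_{[a,b]}(k)+\sum_j\sup_{[j,j+1]}k\lesssim\varepsilon_0^{3/2}R^3.$$

So each of $[R/2,R]$ and $[-R,-R/2]$ contains an integer at which $k\le C\varepsilon_0^{3/2}R^2\le\varepsilon_0(R/2)^2$. The endpoint bounds therefore hold at scale $R/2$.

Iterate down to $R=R_0$. On the slopes that occur, $A(k')\gtrsim k'^2$. Cauchy–Schwarz then gives $\sup k\lesssim\varepsilon_0^{3/4}R_0^2$, which is at most $R_0^2$ for small $\varepsilon_0$. ∎

In string units, each observation contributes to $\tilde F$ a bump of diameter $o(1)$, whose integral we call its mark. We call the rest of $\tilde F$ the drift.

**Lemma 3.** *Suppose that the observations and marks converge locally to a configuration $\Pi$ with distinct $s_i$ and nonzero $y_i$. Suppose that the drift converges locally uniformly to $\beta$. Let $T_I(h_n)$ be bounded for each bounded $I$. Assume that the gain in $\mathcal G_I$ from changing $h_n$ inside $I$, among functions bounded by some $M_n\to\infty$, tends to zero. Then a subsequence of $h_n$ converges locally uniformly to a locally minimal function for (4). The same holds for sequences of minimizers of (4) on growing intervals.*

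*Proof.* Locally, $|h_n(s)-h_n(s')|\lesssim|s-s'|^{1/2}+\ell$. Hence a subsequence converges locally uniformly to some $h$. The convex functions $A$ increase to $\alpha h'^2/2$ as $\ell\downarrow0$. Therefore $h\in H^1_{loc}$, and the elastic term is lower semicontinuous along the sequence.

Choose $I$ with no $s_i$ at its endpoints. If $h(s_i)\ne y_i$, the contribution of bump $i$ converges to $\phi_i(h(s_i))$. Otherwise it lies, up to $o(1)$, between the two values of $\phi_i$. Thus $\liminf\mathcal G_I(h_n)$ is at least the energy (4) of $h$.

Any competitor for $h$ can be approximated in $H^1$ by a smooth one that passes strictly on the cheaper side of each point it touched. Add a vanishing affine function to match the endpoint values of $h_n$. The energies of these functions converge, and the minimality of $h$ follows. ∎

We will use the following consequence of the Borel–Cantelli lemma, applied with $t=|j|^{3/2}$:

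$$\sup_j\mathbb P\Big(\sup_{[j,j+1]}|h|>t\Big)\lesssim\frac1t\quad\Longrightarrow\quad h(s)=o(s^2)\ \text{ a.s.} \tag{9}$$

### B.2 Proof of Theorem 1

*Existence.* By (8) and lower semicontinuity, (4) has a minimizer on $[-3R_1/2,3R_1/2]$ with zero endpoint values. Lemma 2, centered at any fixed integer, bounds these minimizers locally as $R_1\to\infty$. Comparison with affine functions bounds their local energies. Lemma 3 gives a locally minimal limit, which is a ground state by (9).

Lemma 2 also shows that every ground state satisfies $|h|\le3+R_0^2$ on $[-1,1]$. This proves the tail bound. Where the graph avoids $\Pi$, small perturbations leave the sum in (4) unchanged, so $\alpha h''=\beta$ there.

*A point shared by all ground states.* By reflection, assume that the upper marks take both signs. Choose $c_0>0$ such that $\xi\ge c_0$ and $\xi\le-c_0$ both have positive probability.

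Choose $M$ large. Then choose $b<1/2$ small, with $|\beta|b^2<\alpha$, so that the following event has probability at least $1/2$:

$$3+R_0^2\le M,\qquad\text{and no point has }|s|\le2b,\ 3\le|y|\le M+1 .$$

This event is independent of the points in the box $[-2b,2b]\times(-3,3)$. With positive probability, that box contains exactly the following points:

- $L$ points with $\xi\ge c_0$ within distance $\sigma$ of $(-b,1)$, and $L$ more within $\sigma$ of $(b,1)$;
- $L$ points with $\xi\le-c_0$ within $\sigma$ of $(0,2)$;
- one point $(s_*,y_*)$ with $\xi\le-c_0$ within $\sigma$ of $(0,2+t)$.

We choose $L$, then $t<1/4$, then $\sigma$. Call point $i$ *satisfied* if $\phi_i(h(s_i))$ takes its smaller value. This means $h(s_i)\le y_i$ for a positive mark and $h(s_i)\ge y_i$ for a negative one.

Let $h$ be any ground state. Consider the polygon that agrees with $h$ at $\pm2b$ and passes through $(\pm b,1/2)$ and $(0,5/2)$. It satisfies all the points. Comparing $h$ with it bounds both $\int_{-2b}^{2b}h'^2$ and the number of unsatisfied points, by a constant that does not depend on $L,t,\sigma$.

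Take $L$ larger than this constant. Then each cluster contains a satisfied point. By Hölder continuity, as $\sigma\to0$,

$$h(\pm b)\le1+o(1),\qquad h(0)\ge2-o(1).$$

If $h(s_*)<y_*$, add a tent of height $3t$ supported in $[-b/2,b/2]$. This gains at least $c_0$ at $s_*$, loses nothing at the other points, and costs $O(t)$. For small $t$ it contradicts minimality. Hence $h(s_*)\ge y_*$, and for small $\sigma$ the graph passes strictly above the central cluster.

If $h(s_*)>y_*$, the graph avoids $\Pi$ on $(-b+\sigma,b-\sigma)$. Then $h(0)\le1+|\beta|b^2/(2\alpha)+o(1)$, which is again a contradiction. So every ground state passes through $(s_*,y_*)$.

By ergodicity, such common points occur arbitrarily far to the left and to the right.

*Uniqueness.* Between two common points, all ground states have the same energy, and each is determined by the finite set of points it passes through. The integral in (4) is a quadratic polynomial in the heights of these points, in which each $y_i^2$ has a positive coefficient. For two different sets of points, the difference of the two polynomials is therefore not constant.

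Fix a bounded box, and condition on the abscissae, the signs of the heights and the marks in it. The heights still have a joint density, while the sum in (4) takes only finitely many values. A tie therefore has probability zero. Exhausting the plane by boxes proves uniqueness.

Being the unique solution of a Borel condition, $H$ is measurable in $\Pi$ and the parameters. It commutes with translations, so it is stationary. Finally, $H(0)$ lies on an arc between two points of $\Pi$. There are countably many pairs of points, and each gives an absolutely continuous value. ∎

### B.3 Reduction of the convex problem to strings

This section uses dilated units. For a vector field $\Phi(x,t)$, put

$$\Lambda_\Phi=\rho-\operatorname{div}_x\Phi-\tfrac14|\partial_t\Phi|^2.$$

**Lemma 4.** *Suppose that $\Phi$, $\partial_t\Phi$ and the distributional $\operatorname{div}_x\Phi$ are bounded and Lipschitz in $t$, uniformly in $x$. Suppose that $|\Phi(x,t)-\Phi(x,t')|\le\alpha'(x)\le\alpha$ for a continuous $\alpha'$. Then*

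$$E(v)\ge\iint\Lambda_\Phi\,d\mu_x\,dx$$

*whenever $E(v)<\infty$. For $\tilde u\in SBV$ with values in $[0,1]$,*

$$MS(\tilde u)\ge\int\Lambda_\Phi(x,\tilde u)+\int\big|\nabla\tilde u-\tfrac12\partial_t\Phi(x,\tilde u)\big|^2+\int_{S_{\tilde u}}(\alpha-\alpha')\,d\mathcal H^1. \tag{10}$$

*Proof.* For smooth $\Phi$, insert $\varphi=(\partial_t\Phi,\frac14|\partial_t\Phi|^2-\rho)$ into (3) and integrate by parts. For (10), apply the chain rule to $\operatorname{div}\Phi(x,\tilde u(x))$, whose total mass is zero, and complete the square.

In general, mollify $\Phi$ in $x$. By convexity, the constraint holds with $\alpha'$ replaced by its mollification. The integrands converge boundedly, for almost every $x$ and all $t$. ∎

Put $\tau=t-u(x)$. On the collar, define

$$P=\frac{(t-u^-)^2}{(t-u^-)^2+(t-u^+)^2},\qquad d=\min_\pm|t-u^\pm|,\qquad\theta(x)=\int P\,d\mu_x .$$

Let $\pi=1-P$ for $y>0$ and $\pi=P$ for $y<0$. Then

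$$\pi\asymp\tau^2,\qquad P(1-P)\asymp d^2,\qquad|\partial_tP|\le C_0d .$$

Fix $c_1>0$ with $c_1\pi\le p\tau^2/4$. The function $\theta$ measures the share of the upper phase. It belongs to $BV$ because $v$ does.

**Proposition 1.** *With probability tending to one, for every $v$ with $E(v)<\infty$ there are $h_\sigma\in BV(\Gamma)$, $0<\sigma<1$, such that*

$$N\big(E(v)-MS(u)\big)\ge\int_0^1(\mathcal G-C\epsilon T)(h_\sigma)\,d\sigma+c\,\mathcal R-o_P(n_*). \tag{11}$$

*The last term does not depend on $v$, and*

$$\mathcal R=N\iint(1-\vartheta)\tau^2d\mu_x\,dx+N\int_{\rm strip}\Big|\theta-\int_0^1\mathbb 1\{y>\ell^2h_\sigma\}\,d\sigma\Big|\,dx.$$

*Conversely, if $\ell^2|h|\le r$, then*

$$N\big(\min MS-MS(u)\big)\le(\mathcal G+C\epsilon T)(h). \tag{12}$$

*Proof. Step 1: the noise as a divergence.* Let $\zeta_1,\zeta_2$ be the periodic gradient fields with

$$\operatorname{div}\zeta_1=w-\mathbb Ew,\qquad\operatorname{div}\zeta_2=q-\mathbb Eq-m_*,$$

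where $m_*=O_P(n^{-1/2})$ is the spatial mean of $q-\mathbb Eq$. Write $\zeta=(\zeta_1,\zeta_2)$.

Before centering, observation $i$ contributes at most $C/(N(\eta+|x-X_i|))$ to $\zeta(x)$ and at most $C/(N(\eta+|x-X_i|)^2)$ to $\nabla\zeta(x)$. Hence

$$\mathbb E|\zeta|^2\lesssim\frac{\log n}N,\qquad\mathbb E|\nabla\zeta|^2\lesssim\frac1{N\eta^2}.$$

In particular, $\int|\zeta|^2=o_P(e_n)$. By Bernstein's inequality on a net of polynomial size, with probability tending to one,

$$\|\zeta\|_\infty\lesssim N^{-1/4}\log n,\qquad\sup_s\int_{-2r}^{2r}w\,dy\lesssim r,\qquad\int_{B_\varrho}w\lesssim\varrho^{5/4}\quad(\varrho\le1). \tag{13}$$

The last bound holds for all balls and uses $\log n/N\le\eta^{5/4}$.

Put $y_0=N^{-11/24}$ and $\omega(s)=C_1\sup_{|y|\le y_0}|\zeta(s,y)|^2$, with $C_1$ large. The supremum is at most $\int_{-y_0}^{y_0}(|\zeta|^2/y_0+2|\zeta||\nabla\zeta|)\,dy$. Therefore

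$$\mathbb E\omega\lesssim\frac{\log n}N+\frac{y_0\sqrt{\log n}}{N\eta}=o(\ell^2),\qquad\text{so}\qquad\int_\Gamma\omega=o_P(e_n).$$

Let $\Psi=\zeta_1t^2-2\zeta_2t$ and $\rho_0=p(t^2-2ft)$. Then

$$\rho=\rho_0+\operatorname{div}_x\Psi-2m_*t+\rho_1 .$$

The smoothing bias $\rho_1$ is $O(1)$ within distance $\eta$ of $\Gamma$ and $O(\eta/\sqrt\lambda)$ elsewhere. Thus $\int\sup_t|\rho_1|\lesssim\eta\sqrt\lambda=o(e_n)$.

*Step 2: the fields.* For a function $\psi$ of $t$, define the interpolation

$$\mathcal I\psi=\psi(u)+\vartheta\pi\,\big(\psi(u^o)-\psi(u)\big).$$

For $|y|\le r$ it equals $P\psi(u^+)+(1-P)\psi(u^-)$, so it is continuous across $\Gamma$. Put

$$B=p\tau^2-p(u^o-u)^2\pi-P(1-P).$$

This function vanishes at $t=u^o$, and it vanishes to second order at $t=u$.

We need three auxiliary functions:

- a smooth $\chi(\tau)$, equal to $1$ for $|\tau|\le\Delta/8$ and to $0$ for $|\tau|\ge\Delta/4$;
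- an odd Lipschitz $j(y)$ supported in the collar, with $j'=\vartheta$ on the strip and $|j'|\lesssim r$ elsewhere, so that $|j|\lesssim\min(|y|,r)$;
- a Lipschitz cutoff $m_0(y)\in[0,1]$ supported in the collar and equal to $1$ for $|y|\le1/2$.

Let $W$ be any Lipschitz field with $|W|\le1$ that equals $z$ outside a compact subset of the strip. Define

$$m=(1-\omega-\epsilon|y|)m_0,\qquad Z=m\big(\epsilon z+(1-\epsilon)W\big),$$

$$\Phi=\alpha(P-\tfrac12)Z+\Phi_1,\qquad\Phi_1=2\chi(\tau)\tau\nabla u+(\Psi-\mathcal I\Psi)+jBz .$$

The only term that is discontinuous across $\Gamma$ is the first term of $\Phi_1$, and its normal traces vanish by (5). So $\Phi$ has the regularity required in Lemma 4.

*Step 3: the constraint.* We claim that

$$|\Phi(x,t)-\Phi(x,t')|\le\alpha\Big(1-\frac\epsilon4\min\big(\operatorname{dist}(x,\Gamma),1\big)\Big). \tag{14}$$

Since $|\Phi_1|\lesssim\epsilon^2$, this is clear where $|Z|\le1/2$. Elsewhere $m\ge1/2$, and

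$$|Z|^2\le1-\omega-\epsilon|y|-\tfrac\epsilon4|W-z|^2.$$

By (6) and the definitions,

$$|\Phi_1|\lesssim\epsilon^2d+|\zeta|\mathbb 1_{\{|y|>r\}},\qquad|z\cdot\Phi_1|\lesssim\big(\epsilon|y|^{1/2}+|\zeta|\big)d+|\zeta|\mathbb 1_{\{|y|>r\}}.$$

We also have $|P(t)-P(t')|\le1-c\,(d(t)^2+d(t')^2)$. Expand the square of the left side of (14). By Young's inequality, the negative quadratic term in $d$ absorbs the terms linear in $d$. This leaves

$$\frac{|\Phi(x,t)-\Phi(x,t')|^2}{\alpha^2}\le|Z|^2+C\big(\epsilon^2|y|+\epsilon^4|W-z|^2+|\zeta|^2+|\zeta|\mathbb 1_{\{|y|>r\}}\big).$$

For $|y|\le y_0$, we have $C|\zeta|^2\le\omega$ by the choice of $C_1$. By (13), $|\zeta|^2=o(\epsilon|y|)$ for $|y|>y_0$, and $|\zeta|=o(\epsilon|y|)$ for $|y|>r$. The right side is therefore at most $1-\epsilon|y|/2$, which proves (14).

*Step 4: the dual value.* Off $\Gamma$, regard $\Phi$ as a function of $(x,\tau)$, and write $\operatorname{div}^\tau$ for the divergence at fixed $\tau$. Then

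$$\Lambda_\Phi=|\nabla u|^2+\rho-\operatorname{div}^\tau\Phi-\big|\tfrac12\partial_t\Phi-\nabla u\big|^2.$$

Differentiating the terms of $\Phi$ gives

$$\big|\tfrac12\partial_t\Phi-\nabla u\big|\le C_0\alpha d\,\mathbb 1_{\rm collar}+C\big(\epsilon^2|\tau|+|\zeta|\big) \tag{15}$$

and

$$\operatorname{div}^\tau\Phi=\alpha(P-\tfrac12)\operatorname{div}Z+2\chi\tau\,p(u-f)+(1-\mathcal I)\operatorname{div}_x\Psi+\vartheta B+O(\epsilon^2\tau^2+|\zeta|^2).$$

Here we used (5). The derivative of $\vartheta$ contributes $O(|\zeta|\tau^2/r)$, which is included in the error. Moreover,

$$(1-\mathcal I)\rho_0=p\tau^2+2p(u-f)\tau-\vartheta\pi p(u^o-u)^2+O(g\tau^2).$$

Combine these formulas with Step 1, and use $|m_*\tau|\le\epsilon\tau^2+m_*^2/\epsilon$. We obtain

$$\Lambda_\Phi\ge|\nabla u|^2+\mathcal I\rho-\alpha(P-\tfrac12)\operatorname{div}Z+(1-\vartheta)p\tau^2+\vartheta P(1-P)-C_0\alpha^2d^2\mathbb 1_{\rm collar}-C\epsilon\tau^2-\mathcal E,$$

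where $\mathcal E(x)$ depends on neither $v$ nor $W$, and $\int\mathcal E=o_P(e_n)$.

Now integrate against $\mu_x(dt)\,dx$. First,

$$\int\mathcal I\rho\,d\mu_x=\rho(x,u)+\vartheta(\mathbb 1_{\{y>0\}}-\theta)F.$$

Second, integration by parts gives

$$-\int(\theta-\tfrac12)\operatorname{div}Z=\int_\Gamma(1-\omega)+\int(\mathbb 1_{\{y>0\}}-\theta)\operatorname{div}(mz)+(1-\epsilon)\int m(W-z)\cdot D\theta .$$

On the strip, $m\ge1-\epsilon$ and $\operatorname{div}(mz)=\kappa/J+O(\epsilon)$. Elsewhere, $|\operatorname{div}(mz)|\le C_0$. Also $|\mathbb 1_{\{y>0\}}-\theta|=\int\pi\,d\mu_x$.

Choose $\alpha_0$ small. The positive terms then absorb $C_0\alpha^2d^2$ and, outside the strip, $C_0\alpha\pi+C\epsilon\tau^2$. Take the supremum over $W$ and use the choice of $c_1$. This gives

$$\begin{aligned}\sup_W\iint\Lambda_\Phi\,d\mu_x\,dx-MS(u)\ge{}&\alpha(1-2\epsilon)\operatorname{Tilt}(\theta)+\iint_{\rm strip}(\mathbb 1_{\{y>0\}}-\theta)\tilde F\,dy\,ds\\&-C\epsilon\int_{\rm strip}|\mathbb 1_{\{y>0\}}-\theta|+c\iint(1-\vartheta)\tau^2d\mu_x\,dx-o_P(e_n),\end{aligned} \tag{16}$$

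where $\operatorname{Tilt}(\theta)=\int_{\rm strip}(|D\theta|-z\cdot D\theta)$.

*Step 5: from sets to graphs.* By the coarea formula, the first three terms on the right of (16) are the averages over $\sigma$ of the same terms for the sets $\Omega=\{\theta>\sigma\}$ in the strip. Let $\Omega_s$ be the slice of such a set above $s$. Define $h_\sigma$ by $\ell^2h_\sigma(s)=2r-|\Omega_s|$.

In normal coordinates,

$$\operatorname{Tilt}(\mathbb 1_\Omega)\ge(1-Cr)\int\psi(D_s\mathbb 1_\Omega,D_y\mathbb 1_\Omega),\qquad\psi(a,b)=\sqrt{a^2+b^2}-b .$$

The function $\psi$ is convex, one-homogeneous and nonincreasing in $b$. The net mass of $D_y\mathbb 1_\Omega$ on a slice is at most one. Jensen's inequality on the slices therefore gives

$$N\alpha\operatorname{Tilt}(\mathbb 1_\Omega)\ge(1-Cr)\int A(h_\sigma').$$

A slice that differs from $(\ell^2h_\sigma,2r)$ contains a downward jump of $\mathbb 1_\Omega$. Since $\psi(a,b)\ge2|b|$ for $b<0$, such slices occupy a length at most $\operatorname{Tilt}(\mathbb 1_\Omega)$. Replace each of them by $(\ell^2h_\sigma,2r)$. By (13), this changes both the set and the integral of $\tilde F$ by at most $Cr\operatorname{Tilt}(\mathbb 1_\Omega)$.

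As $r\le\epsilon^2$, the first term of (16) absorbs this error and the second part of $\mathcal R$. Lemma 4 now gives (11).

For (12), use the function equal to $u^+$ above the graph of $\ell^2h$, to $u^-$ below it, and to $u$ off the collar. Its fidelity term and length are given by (7), up to a factor $1+O(r)$ in $A$. Its gradient term changes by $O(g^2)\int|h|$ in string units. ∎

Summing (8) with $M=0$ over blocks gives $\mathcal G(h)\ge cT(h)-O_P(n_*)$, uniformly in $h$. Choose $\lambda_0$ so that $C\epsilon<c/2$. Then (11) shows that

$$E(v)\le MS(u)+O_P(e_n)\quad\Longrightarrow\quad\int_0^1T(h_\sigma)\,d\sigma+\mathcal R=O_P(n_*). \tag{17}$$

### B.4 Proof of Theorem 2

Here $\epsilon\to0$, and (17) applies to $v_n$.

*Step 1: near-minimality.* Let $h^M$ be $h$ truncated at $\pm M$. At most $C(n_*+T(h))/M$ blocks contain a point where $|h|>M$. Apply (8) on these blocks, and bound the sum of their $\Xi_I^M$ by Cauchy–Schwarz. Uniformly in $M$,

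$$\int_0^1\mathcal G(h_\sigma)\,d\sigma\ge\int_0^1\Big(\mathcal G(h_\sigma^M)+c\int(|h_\sigma|-M)_+\Big)d\sigma-M^{-1/2}O_P(n_*). \tag{18}$$

Put $M_n=\log n$ and $\mathcal G_*=\inf\{\mathcal G(h):|h|\le M_n\}\le0$. Near-minimizers for this infimum have $T=O_P(n_*)$. Hence (11) and (12) give

$$\int_0^1\mathcal G(h_\sigma)\,d\sigma+c\mathcal R\le\mathcal G_*+o_P(n_*).$$

Using (18) with $M=M_n$, we find

$$\int_0^1\Big(\mathcal G(h_\sigma^{M_n})-\mathcal G_*+\int(|h_\sigma|-M_n)_+\Big)d\sigma+\mathcal R=o_P(n_*). \tag{19}$$

Using (18) with $M$ fixed, together with $\tau^2\lesssim\pi$, we find

$$N\iint_{\{\operatorname{dist}(x,\Gamma)>M\ell^2\}}\tau^2d\mu_x\,dx\le M^{-1/2}O_P(n_*)+o_P(n_*). \tag{20}$$

*Step 2: the view from a random point.* Choose $x\in S_f$ and $\sigma\in(0,1)$ uniformly, independently of the data. Let $\Pi_{n,x}$ be the marked observations, and let $h_n$ be the function $h_\sigma^{M_n}$, both centered at $x$ in string units.

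For each fixed $x$, the Poisson limit theorem and Assumptions 1–2 show that $\Pi_{n,x}$ converges in law to the process of Section 3.1. Two distinct points give independent limits. The drift converges to $\beta$.

Given the data, the expected value of $T_I(h_n)$ on a unit interval is at most $Cn_*^{-1}\int_0^1T(h_\sigma)\,d\sigma=O_P(1)$. Improvements on disjoint intervals add up. So the conditional expectation of the best gain on $[-R,R]$ is at most

$$\frac{CR}{n_*}\int_0^1\big(\mathcal G(h_\sigma^{M_n})-\mathcal G_*\big)d\sigma=o_P(1).$$

Along any subsequence, pass to an almost surely convergent representation of $x$, $\Pi_{n,x}$, $h_n\in L^1_{loc}$, the local energies and the local gains. By Lemma 3, the limit of $h_n$ is locally minimal. It is a ground state by (9), applied on the events where the $O_P(1)$ term is bounded. By Theorem 1, it equals $H_x$.

The limit is determined by $(x,\Pi)$. Two independent choices of $\sigma$ therefore have the same limit. With (19), this shows that $\theta$ converges to $\mathbb 1\{y>H_x\}$ in $L^1_{loc}$, jointly with $(x,\Pi_{n,x})$.

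Next,

$$\int(t-u^+)^2d\mu\lesssim1-\theta,\qquad\int(t-u^-)^2d\mu\lesssim\theta .$$

Also $u^\pm\to f^\pm(x)$ locally uniformly in string units, by (6). Hence the variance of $\mu$ tends to zero in $L^1_{loc}$ in probability, and the median satisfies

$$(x,\Pi_{n,x},\hat u_{n,x})\Rightarrow(x,\Pi,U_x). \tag{21}$$

Averaging the variance over $x$ and using (20) proves (iii).

*Step 3: conclusion.* The limit $U_x$ is a measurable function of $(x,\Pi)$. It can therefore be approximated in probability by continuous functions $U'(x,\Pi)$. By (21), $U'(x,\Pi_{n,x})$ asymptotically approximates $\hat u_{n,x}$ equally well. For every fixed $x$, the law of $U'(x,\Pi_{n,x})$ converges to that of $U'(x,\Pi)$. Dominated convergence proves (i).

The same approximation applies to bounded functionals of $(x,\hat u_{n,x})$ that are almost surely continuous at the limit. By asymptotic independence at distinct points, the average of such a functional over $S_f$ has vanishing variance. It therefore converges in probability to the limiting mean.

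Apply this to the area of the part of $[0,1]\times[-M,M]$ on which $\hat u_{n,x}$ differs by more than $t_0$ from the true magnified surface. Since $t_0<\Delta$, the limiting mean at $x$ is $\mathbb E\min(|H_x(0)|,M)$.

At a point where $|\hat u_n-f|>t_0$, the median property gives $\int\tau^2d\mu\gtrsim t_0^2$. So (20) controls the area beyond height $M$. Letting $M\to\infty$ proves (ii). The limit is finite by (20), and it is positive because $H_x(0)$ has a density. ∎

### B.5 Proof of Theorem 3

We use the following regularity theorem for almost minimizers (Ambrosio et al., 1997; David, 2005). Suppose that on each disc of radius $\varrho\le1$, the energy $\int|\nabla\tilde u|^2+\alpha\mathcal H^1(S_{\tilde u})$ is minimal up to $C\varrho^{5/4}$. Then there are $\varrho_0,\varepsilon_1,a,c>0$, depending only on $C$ and $\alpha$, such that for $x'\in\overline{S_{\tilde u}}$ and $\varrho\le\varrho_0$:

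- $\mathcal H^1(S_{\tilde u}\cap B_\varrho(x'))\ge c\varrho$.
- Suppose that $\int_{B_\varrho(x')}|\nabla\tilde u|^2\le\varepsilon_1\varrho$ and that $S_{\tilde u}\cap B_\varrho(x')$ lies within $\varepsilon_1\varrho$ of a line. Then $\overline{S_{\tilde u}}$ coincides in $B_{c\varrho}(x')$ with a $C^{1,a}$ graph, whose norm is bounded in terms of $\varrho$, $C$ and $\alpha$.

By the last bound in (13), this applies to $\tilde u_n$ in dilated units, with constants that do not depend on $n$.

*Step 1: the jump set is a graph.* Apply (17) to $v=\mathbb 1_{\{t<\tilde u_n\}}$. This gives $\int(\tilde u_n-u)^2=O_P(e_n)$.

Now use (10) with the fields of Proposition 1. By (16) and the arguments after it, the supremum over $W$ of the first term is at least $MS(u)-O_P(e_n)$. The bounds (14) and (15) are uniform in $W$. Since $MS(\tilde u_n)\le MS(u)$, we get

$$\int|\nabla\tilde u_n-\nabla u|^2+\epsilon\int_{S_{\tilde u_n}}\min\big(\operatorname{dist}(\cdot,\Gamma),1\big)\,d\mathcal H^1=O_P(e_n).$$

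Recall that $e_n/\epsilon\to0$. By the density bound, the whole jump set lies within $o_P(1)$ of $\Gamma$. It also has a point within $o_P(1)$ of $x$. Otherwise $\tilde u_n$ would be bounded in $H^1$ on a fixed disc while approaching a function with a jump.

On a small disc around that point, the Dirichlet energy is $O(\varrho^2)+o_P(1)$, and the jump set lies within $O(\varrho^2)+o_P(1)$ of a line. The regularity theorem applies. By interpolation, near $x$ the jump set is a normal graph whose height and slope are $o_P(1)$.

*Step 2: the graph minimizes a string energy.* On each side of the graph, $\tilde u_n$ solves $\Delta\tilde u_n=w\tilde u_n-q$ with Neumann conditions. The right side is bounded in modulus by $w$. By (13), its local Newtonian potential is bounded in $C^{1,1/4}$.

Subtract this potential and apply the Schauder estimate for the Neumann problem. This bounds $\tilde u_n$ in $C^{1,a'}$ up to the graph, for some $a'>0$. Extend the two pieces to functions $\tilde u_n^\pm$ on a disc, with comparable norms. By Step 1 and interpolation, their values and gradients on $\Gamma$ differ from the one-sided values and gradients of $u$ by $o_P(1)$.

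Given another Lipschitz graph with the same ends, the function equal to $\tilde u_n^+$ above it and to $\tilde u_n^-$ below it is a competitor in (2), after truncation to $[0,1]$. So the jump set, written as $h_n$ in string units, is minimal for a variant of (7). Its force is

$$J\big(\rho(\cdot,\tilde u_n^-)-\rho(\cdot,\tilde u_n^+)+|\nabla\tilde u_n^-|^2-|\nabla\tilde u_n^+|^2\big)+\alpha\kappa,$$

and its elastic term is $\alpha\ell^{-2}(\sqrt{J^2+\ell^2h'^2}-J)$. On a small fixed disc, and for large $\lambda_0$, this force differs from $JF+\alpha\kappa$ by at most $c_2(1+w)$, as required.

*Step 3: the limit.* Take a dyadic $R_1$ comparable to a small multiple of $1/\ell$. By Step 1, $|h_n|=o_P(R_1^2)$ and $\ell|h_n'|=o_P(1)$. Lemma 2 gives, for each integer $j$,

$$\limsup_n\mathbb P\Big(\sup_{[j,j+1]}|h_n|>t\Big)\le\frac Ct,$$

with $C$ independent of $j$. Comparison with affine functions shows that the local energies are tight.

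By Step 2, the marks and the drift converge to those of Section 3.1. Lemma 3 and (9) show that every subsequential limit of $h_n$ is a ground state. By Theorem 1, it is $H_x$. ∎

### B.6 Proof of Corollary 1

Let $x$ be the crossing point. By Step 1 of Section B.5, with probability tending to one the segment meets the estimated jump set exactly once, on the graph near $x$. This intersection has tangential coordinate $O_P(\delta_n)=o_P(a_n)$.

Theorem 3 therefore shows that $n^{2/3}(\tilde x_n-x_*)$ converges in law to a nonzero constant multiple of $H_x(0)$. This law is absolutely continuous by Theorem 1.

For i.i.d. data, subsampling intervals have asymptotically exact coverage whenever the normalized estimator has a continuous limit law, $b\to\infty$, $b/n\to0$, and the ratio of the subsample rate to the full-sample rate vanishes (Politis et al., 1999, Theorem 2.2.1). Here that ratio is $(b/n)^{2/3}\to0$. ∎
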